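# A Square Law for Orthogonal Nonnegative Matrix Tri-Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bi-orthogonal nonnegative tri-factorization $X\approx FSG^T$ clusters the rows and columns of a matrix together. For unrestricted numbers of clusters, its known constant-factor guarantees are vacuous unless the optimum explains more than half of $\|X\|^2$. We determine what can be computed at every noise level. If the optimum explains a fraction $\gamma$, a new polynomial-time algorithm explains $\gamma^2-\epsilon$ using $O(\log(1/\epsilon))$ times as many clusters, and $(1-1/e)^2\gamma^2-\epsilon$ using no extra clusters. Explaining $\gamma^2+\epsilon$ is NP-hard for *every* $\gamma\in(0,1)$, even for binary matrices and with a small polynomial factor more clusters. The algorithm uses only one-sided clustering, applied to two adaptively chosen summands of $X$. Soft clustering escapes the barrier: with $s\ge2$ nonzeros in each row of $F,G$ and a mixed-sign $S$, we explain $\gamma-1/(4s(s-1))-\epsilon$. The square law also holds for K-means co-clustering and for the symmetric factorization $W\approx HSH^T$.

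**Categories and Subject Descriptors**

F.2 [**Analysis of Algorithms and Problem Complexity**]; I.5.3 [**Pattern Recognition**]: Clustering

**General Terms**

Algorithms, Theory

**Keywords**

nonnegative matrix factorization (NMF), tri-factorization, co-clustering, hardness of approximation, multi-peak factors

## 1. INTRODUCTION

Nonnegative matrix factorization (NMF) [14] is widely used for clustering. Ding, Li, Peng and Park [10] introduced a 3-factor version that clusters words and documents at the same time. They related it to kernel K-means, and they argued that, under constraints, three factors offer something that two factors do not. This paper measures the computational difference between the two.

We first recall the model. Given a nonzero $X\in\mathbb R_+^{p\times n}$, it solves

$$\min_{F,S,G\ge0}\|X-FSG^T\|^2,\quad s.t.\ F^TF=I,\ G^TG=I, \tag{1}$$

where $F$ has at most $k$ columns and $G$ has at most $\ell$ columns. Nonnegative orthonormal columns have disjoint supports, and these supports are the clusters. Restricting the columns to normalized indicator vectors of a partition gives K-means co-clustering [9].

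We call $1-\|X-FSG^T\|^2/\|X\|^2$ the *fit* of a factorization. For orthonormal $F,G$, the best middle factor is $S=F^TXG\ge0$. The optimal fit in Eq.(1) is therefore

$$\gamma=\max_{F,G}\ \|F^TXG\|^2/\|X\|^2. \tag{2}$$

This is the trace objective of [10], normalized. Throughout, $k$ and $\ell$ are part of the input.

The existing guarantees [1, 13, 19] cluster the rows and the columns separately. They rest on the inequality

$$\|X-PXQ\|^2\le\|X-PX\|^2+\|X-XQ\|^2,\qquad P=FF^T,\ Q=GG^T. \tag{3}$$

Even with exact one-sided solvers, Eq.(3) promises only a fit of $2\gamma-1$, which is useless when $\gamma\le1/2$. This case occurs whenever the leading $\min(k,\ell)$ singular values carry at most half of $\|X\|^2$, as is common for sparse word-document matrices.

We show that the attainable fit is $\gamma^2$, over the whole range of $\gamma$, once a constant factor more clusters is allowed. For the 2-factor problem with one orthogonal factor, the same allowance loses essentially nothing (Proposition 2). Thus the computational price of the third factor is a square.

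We use the following notation. $\|\cdot\|$ is the Frobenius or Euclidean norm, $\|\cdot\|_2$ is the spectral norm, and $x_+=\max(x,0)$. The order $\le$ is entrywise and $\preceq$ is the semidefinite order. The accuracy $\epsilon$ lies in $(0,1/2)$.

In §2 we show that the usual alternating method can fail badly. The main theorems are stated in §3, and the algorithms are given in §4 and §5. Soft and symmetric factorizations are treated in §6. The guarantees are proved in §7 and §8, and the hardness theorem in §9. Related results are discussed in §10, and §11 is a summary.

## 2. LIMITS OF ALTERNATING CLUSTERING

Proposition 2 and Theorem 4 of [10] suggest a natural method. Start from an optimal row factor $F$. Then maximize Eq.(2) alternately over $G$ and over $F$, until neither step improves the fit.

**Proposition 1.** For every $\epsilon$ there is an input with $\gamma\ge1/2-\epsilon$ on which this method stops at fit at most $\epsilon$, even if every step is solved exactly.

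**Proof.** Let $k=\ell$. Choose $d$ and then $k$ so that $4/d+d^6/k\le\epsilon$ and $\rho=(d-1)/(k-1)<\epsilon$. Let $X_1$ be the incidence matrix of $k$ points against all their $d$-subsets, scaled to have unit rows. Put $X=X_1\oplus\sqrt{1-\epsilon}\,I_k$. Fitting the second block gives $\gamma\ge1/2-\epsilon$.

Split $F$ into row blocks $F_1,F_2$. Then

$$\|F^TX\|^2=(1-\rho)\|F_1\|^2+\rho\|F_1^T\mathbf 1\|^2+(1-\epsilon)\|F_2\|^2\le k.$$

Equality holds exactly when $F_2=0$ and $F_1$ is a permutation matrix, so the method starts there.

For any $G$, we have $\|F^TXG\|^2\le\sum_j\max_a\langle\mathbf x_j,\mathbf c_a\rangle^2$ for at most $k$ nonnegative unit vectors $\mathbf c_a$, where $\mathbf x_j$ runs over the columns of $X_1$. (Normalize the nonzero columns of $[X_1\ 0]G$ and use Cauchy–Schwarz.) Each $\mathbf c_a$ has fewer than $d^2$ entries above $1/d$. At most a $d^6/k$ fraction of the subsets contain two such positions of some $\mathbf c_a$. All other subsets have $\langle\mathbf x_j,\mathbf c_a\rangle^2\le4\|\mathbf x_j\|^2/d$. Hence the fit is at most $\epsilon$.

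An optimal $G$ vanishes on the second block. Indeed, a column that lies partly there improves after truncation and renormalization. A column that lies wholly there can instead isolate an imperfectly fitted column of $X_1$. Thus $FF^TXG=XG$, and $F$ cannot be improved. □

## 3. TRI-FACTORIZATION AND ONE-SIDED CLUSTERING

For mixed-sign matrices $U,V\in\mathbb R^{p\times n}$, define the one-sided values

$$\mathrm{Row}(U)=\max_F\|F^TU\|^2,\qquad \mathrm{Col}(V)=\max_G\|VG\|^2,$$

with $F,G$ constrained as in Eq.(1). The link to the two-sided problem comes from *splitting* $X$.

**Theorem 1.** Let $\|X\|=1$ and

$$\Gamma=\inf_{U+V=X}\Big(\sqrt{\mathrm{Row}(U)}+\sqrt{\mathrm{Col}(V)}\Big)^2 .$$

Then $\gamma\le\Gamma\le\sqrt\gamma$.

The first inequality holds because $\|F^TXG\|\le\|F^TU\|+\|VG\|$. The second is proved in §8. In words, a matrix has little co-cluster structure if and only if it is the sum of a matrix with little row-cluster structure and a matrix with little column-cluster structure. The proof is constructive and gives the next result.

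**Theorem 2.** Fix $\epsilon$ and an integer $\beta\ge1$. In polynomial time one can compute a bi-orthogonal nonnegative tri-factorization with at most $\beta k$ row clusters, at most $\beta\ell$ column clusters, and fit at least

$$(1-e^{-\beta})^2\gamma^2-\epsilon. \tag{4}$$

In particular, $\beta=O(\log(1/\epsilon))$ suffices for fit $\gamma^2-\epsilon$. The algorithm uses $(pn)^{O(1/\epsilon)}$ arithmetic operations. A variant attains fit $\Omega(\gamma^4)$ with $\beta=1$ and $(pn)^{O(1)}$ operations, however small $\gamma$ is.

The function $\gamma^2$ cannot be improved at any point, unless P = NP.

**Theorem 3.** For every $\gamma_0\in(0,1)$ and every $\epsilon$ there is $\zeta>0$ such that the following cases are NP-hard to distinguish, given a square binary matrix $X$ and an integer $k$.

**(Yes)** Some K-means co-clustering with $k$ row clusters and $k$ column clusters has fit at least $\gamma_0$.

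**(No)** $\|F^TXG\|^2\le(\gamma_0^2+\epsilon)\|X\|^2$ for all $F,G\ge0$ that have at most $k^{1+\zeta}$ columns and satisfy $\|F\|_2,\|G\|_2\le1$.

Letting $\gamma_0$ be small shows that Eq.(2) is NP-hard to approximate within any constant factor.

The No case also covers approximately orthogonal factors, such as those sought by the multiplicative rules of [10]. If $F\ge0$ has condition number at most $\kappa$, the projection onto its range is $\preceq\kappa^2FF^T/\|F\|_2^2$. Two such factors therefore have fit at most $\kappa^4(\gamma_0^2+\epsilon)$, for every $S$.

## 4. COMPUTING A ONE-SIDED FACTOR

We need a routine for a mixed-sign matrix $U$ with rows $\mathbf u_i$. It has integer parameters $m,\beta\ge1$. Zero rows are ignored.

**Candidates.** Let $w_i$ be the power of two with $\|\mathbf u_i\|\le w_i<2\|\mathbf u_i\|$. A candidate center is a nonzero sum of $m$ of the vectors $\mathbf u_i/w_i$, with repetition allowed. The gain of row $i$ from a center $\mathbf c$ is

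$$g_i(\mathbf c)=\langle\mathbf u_i,\mathbf c\rangle_+^2/\|\mathbf c\|^2 .$$

**Selection.** Select $\beta k$ candidates one at a time. At each step, maximize the total gain $\sum_i\max_{\mathbf c\text{ selected}}g_i(\mathbf c)$.

**Output.** Assign each row to its best selected center. For each center $\mathbf c$, form the vector $\mathbf f_{\mathbf c}$ with entries $\sqrt{g_i(\mathbf c)}$ on its assigned rows and zero elsewhere. The nonzero vectors, normalized, are the columns of $F$.

**Proposition 2.** For every $\lambda\in(0,1]$, the output satisfies

$$\|F^TU\|^2\ge(1-e^{-\beta})\Big(\lambda\,\mathrm{Row}(U)-\frac{4\lambda^2}{m}\|U\|^2\Big). \tag{5}$$

The proof is in §7. Columns are clustered by transposition.

## 5. COMPUTING THE TRI-FACTORIZATION

The algorithm maintains a split $X=U_t+V_t$. Its parameters are a step size $\eta\in(0,1/4)$, a damping constant $\theta\in[0,1]$ and a number of rounds $T$.

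**Initialization.** Set $U_1=V_1=X/2$. For $t=1,\dots,T$, perform the following three steps.

**Update $F$.** Cluster the rows of $U_t$ to obtain $F_t$. Put $P_t=F_tF_t^T$.

**Update $G$.** Cluster the columns of $V_t$ to obtain $G_t$. Put $Q_t=G_tG_t^T$.

**Update the split.**

$$\Delta_t=(P_t+\theta I)U_t-V_t(Q_t+\theta I), \tag{6}$$

$$U_{t+1}=U_t-\eta\Delta_t,\qquad V_{t+1}=V_t+\eta\Delta_t. \tag{7}$$

**Output.** Return the best of the $T^2$ pairs $(F_t,G_{t'})$, with $S=F_t^TXG_{t'}$.

Whatever the row clustering explains in $U$ is moved toward $V$, and conversely. Structure visible from only one side drifts into the summand where it cannot be seen. Co-clusters are visible from both sides, so they continue to be found. In the language of [10], the kernels $XGG^TX^T$ and $X^TFF^TX$ are replaced by $U_tU_t^T$ and $V_t^TV_t$.

**Theorem 4.** Let $\|X\|=1$. Suppose that, for some $\alpha\ge0$ and in every round,

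$$\|P_tU_t\|^2\ge\alpha\,\mathrm{Row}(U_t)-\theta\|U_t\|^2,\qquad \|V_tQ_t\|^2\ge\alpha\,\mathrm{Col}(V_t)-\theta\|V_t\|^2. \tag{8}$$

Then

$$\Big(\frac1{T^2}\sum_{t,t'}\|P_tXQ_{t'}\|^2\Big)^{1/2}\ \ge\ (1-4\eta)\alpha\Gamma-2\theta-\frac1{2\eta T}. \tag{9}$$

The proof, given in §8, uses only that $P_t,Q_t$ are orthogonal projections. Theorems 1 and 4 therefore hold for arbitrary separate constraints on the ranges of $F$ and $G$, with $S$ free. They reduce every such 3-factor problem to its two 2-factor problems.

## 6. MULTI-PEAK AND SYMMETRIC FACTORIZATIONS

Ding et al. observed that deviation from orthogonality is useful, and they classified words by the number of peaks in their rows of $F$. We call a nonnegative factor *$s$-peak* if every row has at most $s$ nonzeros. A few peaks recover most of what hard clustering must lose.

**Theorem 5.** Fix $\epsilon$ and $s\ge2$. In polynomial time one can compute $s$-peak factors $F,G$, with $O(sk\log(1/\epsilon))$ and $O(s\ell\log(1/\epsilon))$ columns, and a mixed-sign $S$, whose fit is at least

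$$\gamma-\frac1{4s(s-1)}-\epsilon. \tag{10}$$

For example, take $\gamma=1/2$ and ignore $\epsilon$. Eq.(3) guarantees fit $0$. The best possible polynomial-time guarantee for hard clustering is $1/4$. Two peaks guarantee $3/8$, and three peaks guarantee $11/24$.

For a symmetric similarity matrix $W\ge0$, one requires $F=G=H$. The same law holds.

**Theorem 6.** Let $\gamma$ be the best fit of $HSH^T$ to $W$, where $H\ge0$ has at most $k$ orthonormal columns. For fixed $\epsilon$, fit $\gamma^2-\epsilon$ is attainable in polynomial time with $O(k\epsilon^{-2}\log(1/\epsilon))$ such columns. For every $\gamma_0\in(0,1)$, attaining fit $\gamma_0^2+\epsilon$ on inputs with $\gamma\ge\gamma_0$ is NP-hard, even with $k^{1+\zeta}$ columns for some $\zeta>0$.

## 7. ONE-SIDED FACTOR: PROOF OF THE GUARANTEE

**Proof of Proposition 2.** Let $\mathbf f$ be a column of an optimal factor. Put $\mathbf v=U^T\mathbf f$ and $E_{\mathbf f}=\sum_{i:f_i>0}\|\mathbf u_i\|^2$. We may assume $\mathbf v\ne0$. By Cauchy–Schwarz, $M=\sum_if_iw_i\le2\sqrt{E_{\mathbf f}}$.

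Draw $m$ rows independently, choosing row $i$ with probability $f_iw_i/M$. Let $\mathbf v'$ be the average of the resulting vectors $M\mathbf u_i/w_i$. Then $\mathbb E\mathbf v'=\mathbf v$ and $\mathbb E\|\mathbf v'-\mathbf v\|^2\le4E_{\mathbf f}/m$. Hence

$$\mathbb E\big[2\lambda\langle\mathbf v,\mathbf v'\rangle-\lambda^2\|\mathbf v'\|^2\big]\ge\lambda\|\mathbf v\|^2-4\lambda^2E_{\mathbf f}/m. \tag{11}$$

Every nonzero outcome $\mathbf v'$ is a positive multiple of a candidate, and

$$2\lambda\langle\mathbf v,\mathbf v'\rangle-\lambda^2\|\mathbf v'\|^2\le\frac{\langle\mathbf v,\mathbf v'\rangle_+^2}{\|\mathbf v'\|^2}\le\sum_{i:f_i>0}g_i(\mathbf v').$$

The last step uses $\mathbf f\ge0$ and $\|\mathbf f\|=1$. So some candidate collects at least the right side of Eq.(11) on the support of $\mathbf f$. The supports are disjoint. Thus some $k$ candidates have total gain

$$\phi^*\ge\lambda\,\mathrm{Row}(U)-4\lambda^2\|U\|^2/m.$$

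If the current total gain is $\phi$, one of these $k$ candidates increases it by at least $(\phi^*-\phi)/k$. After $\beta k$ greedy steps, the total is at least $(1-e^{-\beta})\phi^*$ [17].

Finally, $\langle U^T\mathbf f_{\mathbf c},\mathbf c/\|\mathbf c\|\rangle=\|\mathbf f_{\mathbf c}\|^2$. The normalized column therefore contributes at least $\|\mathbf f_{\mathbf c}\|^2$ to $\|F^TU\|^2$. These lower bounds sum to the total gain. □

**Indicator factors.** For K-means co-clustering, take the means of $m$ rows (zero rows included) as candidates, with gain $(2\langle\mathbf u_i,\mathbf c\rangle-\|\mathbf c\|^2)_+$. Consider a cluster $C$ with mean $\boldsymbol\mu$. The mean of $m$ uniform samples from $C$ has expected gain on $C$ at least $|C|\,\|\boldsymbol\mu\|^2-\sum_{i\in C}\|\mathbf u_i\|^2/m$.

Select greedily, and put the rows of zero gain into one more cluster. Replacing centers by cluster means can only help, so $\|F^TU\|^2$ is at least the total gain. This proves Eq.(5) at $\lambda=1$ for indicator factors. By §8, Eq.(4) then holds for K-means co-clustering, with $\beta k+1$ and $\beta\ell+1$ clusters.

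## 8. TRI-FACTORIZATION: PROOFS OF THE GUARANTEES

We normalize $\|X\|=1$. Put

$$A=\frac1T\sum_tP_t,\qquad B=\frac1T\sum_tQ_t.$$

Their eigenvalues $a_i,b_j$ lie in $[0,1]$. Let $x_{ij}$ be the entries of $X$ in orthonormal eigenbases of $A$ and $B$, so that $\sum x_{ij}^2=1$. Let $h_{ij}=2a_ib_j/(a_i+b_j)$ be the harmonic mean, taken as $0$ if $a_i=b_j=0$. All the guarantees follow from a lower bound on

$$\Phi=\sum_{ij}x_{ij}^2h_{ij}.$$

**Proposition 3.** Under Eq.(8), $\Phi$ is at least the right side of Eq.(9).

**Proof.** Writing $V=X-U$, define the convex quadratic

$$L_t(U)=\langle U,(P_t+\theta I)U\rangle+\langle V,V(Q_t+\theta I)\rangle.$$

By Eq.(8),

$$2L_t(U_t)\ge2\alpha\big(\mathrm{Row}(U_t)+\mathrm{Col}(V_t)\big)\ge\alpha\Gamma. \tag{12}$$

The gradient of $L_t$ at $U_t$ is $2\Delta_t$. Moreover $\|\Delta_t\|^2\le2(1+\theta)L_t(U_t)\le4L_t(U_t)$. For every $U$, convexity and Eq.(7) give

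$$\|U_{t+1}-U\|^2\le\|U_t-U\|^2-\eta\big(L_t(U_t)-L_t(U)\big)+4\eta^2L_t(U_t).$$

Summing over $t$ and using Eq.(12), we obtain

$$(1-4\eta)\alpha\Gamma\le\frac2T\sum_tL_t(U)+\frac{2\|U-X/2\|^2}{\eta T}. \tag{13}$$

Now choose $U$ with entries $u_{ij}=x_{ij}b_j/(a_i+b_j)$ in the eigenbases, or $x_{ij}/2$ if the denominator vanishes. Then $\|U-X/2\|^2\le1/4$ and $\|U\|^2+\|V\|^2\le1$. Consequently

$$\frac1T\sum_tL_t(U)\le\sum_{ij}\big(a_iu_{ij}^2+b_jv_{ij}^2\big)+\theta=\frac\Phi2+\theta.$$

Substitution in Eq.(13) proves the claim. □

**Proof of Theorem 4.** The geometric mean is at least the harmonic mean. With Jensen's inequality, this gives

$$\frac1{T^2}\sum_{t,t'}\|P_tXQ_{t'}\|^2=\mathrm{Tr}(X^TAXB)=\sum_{ij}x_{ij}^2a_ib_j\ge\sum_{ij}x_{ij}^2h_{ij}^2\ge\Phi^2 .$$

Apply Proposition 3. □

**Proof of Theorem 1.** Use exact one-sided solutions, so that $\alpha=1$ and $\theta=0$. The left side of Eq.(9) is then at most $\sqrt\gamma$. Let $T\to\infty$ and then $\eta\to0$. □

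**Proof of Theorem 2.** We may assume $\epsilon$ is rational. Choose

$$m=\lceil48/\epsilon\rceil,\quad\theta=\epsilon/12,\quad\eta=\epsilon/24,\quad T=\lceil72/\epsilon^2\rceil .$$

Proposition 2 with $\lambda=1$ gives Eq.(8) with $\alpha=1-e^{-\beta}$. Since $\Gamma\ge\gamma$,

$$\Phi\ge(1-e^{-\beta})\gamma-\epsilon/2. \tag{14}$$

The output has fit at least $\Phi^2$, which implies Eq.(4).

Each round examines at most $p^m+n^m$ candidates. The algorithm does not need $X$ to be normalized. For rational input, the gains, projections and splits are rational. The number of rounds is constant, so the bit complexity is also polynomial.

For the variant, take $m=\beta=1$. Proposition 2 gives Eq.(8) with $\alpha=\lambda/2$ and $\theta=2\lambda^2$. Run the algorithm with $\eta=1/8$ and $T=2/\lambda^2$ for each power of two $\lambda$ between $1/(64pn)$ and $1/32$. Fitting the largest entry of $X$ shows $\gamma\ge1/(pn)$, so one run has $\gamma/64<\lambda\le\gamma/32$. In that run,

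$$\Phi\ge\lambda\gamma/4-4\lambda^2-2\lambda^2\ge2\lambda^2,$$

and the fit is at least $2^{-22}\gamma^4$. □

**Proof of Theorem 5.** Take $\beta=\lceil\ln(2/\epsilon)\rceil$, so that Eq.(14) gives $\Phi\ge\gamma-\epsilon$. Draw $s$ of the factors $F_t$ independently and uniformly, and place them side by side. The result $F$ is $s$-peak.

Let $\Pi$ be the projection onto its range, and let $\bar P$ be the mean of the $s$ sampled projections. For any vectors $\mathbf v,\mathbf w$, the vector $\bar P\mathbf w$ lies in that range. Hence

$$\mathbb E\,\mathbf v^T\Pi\mathbf v\ge\mathbb E\big[2\mathbf v^T\bar P\mathbf w-\|\bar P\mathbf w\|^2\big]=2\mathbf v^TA\mathbf w-\frac1s\mathbf w^T\big(A+(s-1)A^2\big)\mathbf w .$$

The choice $\mathbf w=s(I+(s-1)A)^{-1}\mathbf v$ yields

$$\mathbb E\,\Pi\succeq\psi(A),\qquad\psi(a)=\frac{sa}{1+(s-1)a}.$$

Construct $G$ independently in the same way, and choose $S$ by least squares. The expected fit is at least $\sum x_{ij}^2\psi(a_i)\psi(b_j)$.

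Since $1/\psi(a)$ is affine in $1/a$, the harmonic mean of $\psi(a_i)$ and $\psi(b_j)$ is $\psi(h_{ij})$. Thus $\psi(a_i)\psi(b_j)\ge\psi(h_{ij})^2$. With $y=\psi(h)\in[0,1]$,

$$h-\psi(h)^2=\frac{1-y}{s-(s-1)y}\cdot y\big(1-(s-1)y\big)\le\frac1s\cdot\frac1{4(s-1)}.$$

So the expected fit is at least $\Phi-1/(4s(s-1))$. Trying all $T^{2s}$ choices gives Eq.(10). □

**Proof of the algorithmic part of Theorem 6.** Run the algorithm on $X=W$ with $\ell=k$ and $\beta=\lceil\ln(2/\epsilon)\rceil$. The optimum of Eq.(2) is at least the symmetric optimum $\gamma$. By induction, $V_t=U_t^T$ and $Q_t=P_t$, because $\Delta_t$ is then antisymmetric. Put $Y^{tt'}=P_tWP_{t'}$. By Eq.(14) and the proof of Theorem 4, the mean of $\|Y^{tt'}\|^2$ is at least $\gamma^2-2\epsilon$.

We merge the factors into one. Let $J$ index the $\lceil\beta k/\epsilon^2\rceil$ largest diagonal entries of $W$, or all of them if there are fewer. Give each index $i$ an independent uniform color $\sigma(i)\in\{1,\dots,T\}$. The columns of $H$ are the coordinate vectors indexed by $J$, together with the columns of each $F_t$ restricted to $\sigma^{-1}(t)\setminus J$. We drop zero columns and normalize the rest. They have disjoint supports, and there are at most $T\beta k+|J|$ of them.

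Define $Y_{ij}=Y_{ij}^{\sigma(i)\sigma(j)}$ if $\sigma(i)\ne\sigma(j)$, define $Y_{ii}=W_{ii}$ for $i\in J$, and set all other entries to zero. The matrix $Y$ is symmetric and its columns lie in the range of $H$. So $H$, with $S=H^TWH$, has fit at least $2\langle W,Y\rangle-\|Y\|^2$.

Put $z_{ij}^{tt'}=2W_{ij}Y_{ij}^{tt'}-(Y_{ij}^{tt'})^2\le W_{ij}^2$. These numbers sum over $i,j$ to $\|Y^{tt'}\|^2$. The matrix $Y^{tt'}$ has rank at most $\beta k$ and norm at most $1$, so $\sum_i|Y_{ii}^{tt'}|\le\sqrt{\beta k}$. Also $W_{ii}\le\epsilon/\sqrt{\beta k}$ outside $J$. Hence $\sum_{i\notin J}z_{ii}^{tt'}\le2\epsilon$, and

$$\begin{aligned}\mathbb E\big[2\langle W,Y\rangle-\|Y\|^2\big]&=\sum_{i\in J}W_{ii}^2+\frac1{T^2}\sum_{t\ne t'}\sum_{i\ne j}z_{ij}^{tt'}\\&\ge\frac1{T^2}\sum_{t\ne t'}\|Y^{tt'}\|^2-2\epsilon\ \ge\ \gamma^2-4\epsilon-\frac1T.\end{aligned}$$

Each entry of $Y$ depends on at most two colors, so conditional expectations find a coloring that is at least this good. Rescaling $\epsilon$ completes the proof. □

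## 9. HARDNESS: CONSTRUCTION AND CORRECTNESS

We prove Theorem 3 by reduction from Label Cover. An instance is a biregular bipartite multigraph $(\mathcal U,\mathcal V,E)$ with a map $\pi_e:[R]\to[R]$ on each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$.

**Theorem 7** [3, 11, 20]. For every $\delta>0$ there is a constant $R$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a $\delta$ fraction.

We may assume $|\mathcal U|=|\mathcal V|$. To arrange this, take $|\mathcal V|$ copies of each left vertex and $|\mathcal U|$ copies of each right vertex, and repeat each constraint between all copies of its endpoints. Choosing one random copy of each vertex shows that the optimal value is unchanged.

We may also assume that $\gamma_0$ is rational, by increasing it slightly and decreasing $\epsilon$. Take $\delta=\epsilon/2$.

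### 9.1 The Matrix

Choose a prime $q\ge|E|$ of size $O(|E|)$ that exceeds a sufficiently large constant depending on $\gamma_0,\epsilon$. Fix $\mathcal I\subseteq\mathbb F_q$ of size $\lceil\gamma_0q\rceil$. Put $g=|\mathcal I|/q$ and $\Omega=\mathbb F_q^R$.

**Blocks.** A *test* is a tuple $j=(e,\mathbf a,\mathbf b,\mathbf t)$ with $e\in E$ and $\mathbf a,\mathbf b,\mathbf t\in\mathbb F_q^R$. Its block is the binary $\Omega\times\Omega$ matrix

$$X_j(\omega,\tau)=\prod_{c=1}^R\mathbb 1\Big[\sum_{i:\pi_e(i)=c}a_i\omega_i+b_c\tau_c+t_c\in\mathcal I\Big]. \tag{15}$$

For fixed $e$ and uniform $\mathbf a,\mathbf b,\mathbf t$, the $R$ factors are independent and each has mean $g$. Let $D(\omega,\omega')$ be the set of coordinates where $\omega,\omega'$ differ. A random affine function takes independent values at two distinct points. Hence

$$\mathbb E_{\mathbf a,\mathbf b,\mathbf t}\,X_j(\omega,\tau)X_j(\omega',\tau')=g^{\,R+|\pi_e(D(\omega,\omega'))\,\cup\,D(\tau,\tau')|}. \tag{16}$$

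This identity is the source of the square. Changing a row coordinate and a column coordinate costs a factor $g$ if they match under $\pi_e$, and a factor $g^2$ otherwise.

**Placement.** Number the tests $j=1,\dots,N$, where $N=|E|q^{3R}$. Each vertex belongs to the same number $d$ of tests, with $q^{3R}\le d\le N$.

Choose a prime $r$ with $6N^3<r\le12N^3$, and put $z_j=j+2Nj^2$. The differences $z_j-z_{j'}$ for $j\ne j'$ are nonzero and distinct modulo $r$. Indeed, their absolute values are below $r/2$. As an integer, a difference determines $j-j'$ by reduction modulo $2N$, and then it determines $j+j'$.

Identify $\mathcal U$ and $\mathcal V$ with subsets of $\mathbb F_r$. The matrix $X$ has a *group* of $|\Omega|$ rows for each $(u,x)\in\mathcal U\times\mathbb F_r^2$, and a group of $|\Omega|$ columns for each $(v,y)\in\mathcal V\times\mathbb F_r^2$. A test $j$ on the edge $(u,v)$ *joins* these two groups if

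$$x_2+y_2=x_1y_1+uy_1^2+vx_1^2+z_j. \tag{17}$$

At most one test joins a given pair. The corresponding block of $X$ is $X_j$, or zero if there is no such test.

The order of $X$ is $n=|\mathcal U|r^2q^R\le q^{27R}$, so the construction takes polynomial time. Set $k=n/q$ and $\zeta=1/(54R)$. Then $k^{1+\zeta}\le n/\sqrt q$.

**Proposition 4.** The matrix has the following properties.

(a) Every row and column has exactly $w=dr|\Omega|g^R$ ones. Thus $\|X\|^2=nw=Nr^3|\Omega|^2g^R$.

(b) Two rows, or two columns, from different groups have inner product at most $w/q$.

(c) For every test and all $\varphi,\chi:\mathbb F_r^2\to[0,1]$, the mean of $\varphi(x)\chi(y)$ over the $r^3$ solutions of Eq.(17) is at most $\mathbb E\varphi\,\mathbb E\chi+r^{-1/2}$.

**Proof.** (a) Each test at $u$ joins $(u,x)$ to $r$ groups. Each entry of Eq.(15) averages to $g^R$ over the tests of an edge. Columns are treated in the same way.

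(b) For a fixed row group and test, Eq.(17) describes the graph of a polynomial in $y_1$ of degree at most two. Consider distinct groups $(u,x),(u',x')$, with respective tests $j,j'$ ending at the same $v$. The polynomials coincide only if $u=u'$, $x_1=x_1'$ and $z_j-z_{j'}=x_2-x_2'\ne0$. This happens for at most one pair $(j,j')$.

The two groups thus have at most $r+2d^2\le2r$ common neighbors. The inner product is at most $2r|\Omega|=2w/(dg^R)\le w/q$. Columns are symmetric.

(c) Separate bijective changes of $x$ and $y$ turn Eq.(17) into $x_2+y_2=x_1y_1$. The incidence matrix $Z$ of this relation is $r$-regular, and

$$ZZ^T=rI+\mathbf 1\mathbf 1^T-I_r\otimes\mathbf 1_r\mathbf 1_r^T\preceq rI+\mathbf 1\mathbf 1^T.$$

Its second singular value is therefore at most $\sqrt r$. It follows that $\varphi^TZ\chi\le r^3\,\mathbb E\varphi\,\mathbb E\chi+r^{5/2}$. □

### 9.2 The Yes Case

Take a labeling that satisfies every edge. In each group, cluster together the elements of $\Omega$ that differ only in the coordinate given by the label of the group's vertex. This gives $k$ row clusters and $k$ column clusters, each of size $q$.

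Fix an edge, let $c$ be the label of its right endpoint, and fix one of the resulting $q\times q$ sub-blocks of $\Omega\times\Omega$. Only factor $c$ of Eq.(15) varies on this sub-block. The mean of $X_j$ there is thus $\xi\xi'$, where $\xi$ is the mean of factor $c$ and $\xi'\in\{0,1\}$ is the product of the other factors.

Over a random test of the edge, $\xi$ and $\xi'$ are independent, with means $g$ and $g^{R-1}$. Therefore $\mathbb E(\xi\xi')^2\ge g^{R+1}$. Every test is placed $r^3$ times, so

$$\|F^TXG\|^2\ge Nr^3|\Omega|^2g^{R+1}=g\|X\|^2\ge\gamma_0\|X\|^2.$$

### 9.3 The No Case

Suppose that every labeling satisfies at most a $\delta$ fraction of the edges. Let $F,G\ge0$ have spectral norm at most $1$ and at most $n/\sqrt q$ columns. Put $L=q^{1/4}$.

**Removing narrow pieces.** The restriction $\mathbf f^o$ of a column $\mathbf f$ to a group $o$ is a *piece*. Call it *narrow* if $\|\mathbf f^o\|_1^2<L\|\mathbf f^o\|^2$. Write $F=F'+F''$, where $F''$ consists of the narrow pieces. Both summands lie entrywise between $0$ and $F$, so both have spectral norm at most $1$.

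For a column $\mathbf f$ of $F''$, Proposition 4(a,b) gives

$$\|X^T\mathbf f\|^2\le w\Big(\sum_o\|\mathbf f^o\|_1^2+\frac{\|\mathbf f\|_1^2}q\Big)\le w\Big(L\|\mathbf f\|^2+\frac{\|\mathbf f\|_1^2}q\Big).$$

Over these columns, $\sum\|\mathbf f\|^2\le n/\sqrt q$ and $\sum\|\mathbf f\|_1^2=\|F''^T\mathbf 1\|^2\le n$. Thus $\|F''^TX\|^2\le2q^{-1/4}\|X\|^2$. Splitting $G$ in the same way, we get

$$\|F^TXG\|\le\|F'^TXG'\|+3q^{-1/8}\|X\|. \tag{18}$$

**Separating the groups.** Apply the Perron–Frobenius theorem to the irreducible blocks of $F'F'^T$. This gives a strictly positive vector $\mathbf h$ with $F'F'^T\mathbf h\le\mathbf h$. Define

$$A=\sum_{\mathbf f}\ \sum_{o:\mathbf f^o\ne0}\frac{\langle\mathbf f,\mathbf h\rangle}{\langle\mathbf f^o,\mathbf h\rangle}\,\mathbf f^o(\mathbf f^o)^T,$$

where $\mathbf f$ runs over the columns of $F'$. This matrix is symmetric, nonnegative and block diagonal, with one block $A_o$ per group.

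Cauchy–Schwarz gives $F'F'^T\preceq A$. Also $A\mathbf h=F'F'^T\mathbf h\le\mathbf h$, so $\|A\|_2\le1$. In particular, the entries of $A$ lie in $[0,1]$. Since no piece of $F'$ is narrow,

$$L\,\mathrm{Tr}A_o\le\mathbf 1^TA_o\mathbf 1\le|\Omega|. \tag{19}$$

Define $B$ from $G'$ in the same way. Then

$$\|F'^TXG'\|^2\le\mathrm{Tr}(X^TAXB). \tag{20}$$

**Averaging the tests.** For $D\subseteq[R]$, put

$$\mu_u(D)=\frac1{|\Omega|}\sum_{\omega,\omega':\,D(\omega,\omega')=D}\mathbb E_x\,A_{(u,x)}(\omega,\omega').$$

Define $\nu_v$ similarly from $B$. By Eq.(19), each of these nonnegative measures has total mass at most $1$, and mass at most $1/L$ on the empty set.

Because $A$ and $B$ are block diagonal,

$$\mathrm{Tr}(X^TAXB)=\sum_j\ \sum_{x,y}\ \sum_{\omega,\omega',\tau,\tau'}A_{(u,x)}(\omega,\omega')\,B_{(v,y)}(\tau,\tau')\,X_j(\omega,\tau)X_j(\omega',\tau').$$

Here $(u,v)$ is the edge of test $j$, and $(x,y)$ runs over the solutions of Eq.(17). Apply Proposition 4(c) to the sum over $(x,y)$, and then apply Eq.(16) to the tests of each edge. The result is

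$$\frac{\mathrm{Tr}(X^TAXB)}{\|X\|^2}\le\mathbb E_{e=(u,v)}\sum_{D,D'}\mu_u(D)\,\nu_v(D')\,g^{|\pi_e(D)\cup D'|}+\frac{|\Omega|^2}{\sqrt r}. \tag{21}$$

The last term is at most $1/q$, since $r>q^{9R}$.

**Recovering a labeling.** We divide the sum in Eq.(21) into three parts.

1. Terms with $D$ or $D'$ empty contribute at most $2/L$.
2. Other terms with $|\pi_e(D)\cup D'|\ge2$ contribute at most $g^2$.
3. The remaining terms have $\pi_e(D)=D'=\{c\}$ for some $c$.

To bound the third part, let each vertex independently draw a set from its measure and take the smallest element as its label. It takes label $1$ if the set is empty, or if no set is drawn because the total mass is below $1$. Every pair of sets in the third part makes the edge satisfied. This part is therefore at most $\delta$.

Combining Eqs.(18,20,21), we have

$$\frac{\|F^TXG\|}{\|X\|}\le\sqrt{g^2+\delta+2q^{-1/4}+q^{-1}}+3q^{-1/8}.$$

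Since $g\le\gamma_0+1/q$ and $\delta=\epsilon/2$, the right side is at most $\sqrt{\gamma_0^2+\epsilon}$ for large $q$. This proves Theorem 3. □

**Proof of the hardness part of Theorem 6.** Apply Theorem 3 with $\epsilon/2$, and take

$$W=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$$

with $2k$ clusters. In the Yes case, $H=F\oplus G$ has fit at least $\gamma_0$.

In the No case, let $H$ have at most $(2k)^{1+\zeta/2}$ columns, which is at most $k^{1+\zeta}$ for large $q$. Split each column into its upper and lower parts, and normalize the nonzero parts. This can only enlarge the range, and it gives a factor $F\oplus G$ of fit $\|F^TXG\|^2/\|X\|^2\le\gamma_0^2+\epsilon/2$. □

## 10. RELATED FACTORIZATION RESULTS

**Two-sided problems.** Anagnostopoulos, Dasgupta and Kumar [1] and Puolamäki, Hanhijärvi and Garriga [19] showed that separate clustering loses at most a factor $2$ in squared error. Jegelka, Sra and Banerjee [13] extended this to tensors. These are the closest earlier results, and [1] also proves NP-hardness of exact co-clustering. We know of no earlier polynomial-time algorithm whose fit, for $\gamma\le1/2$, is bounded below by a positive function of $\gamma$ alone. Convergent modifications of the update rules of [10], such as [16], concern stationary points rather than the quality of the fit.

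**Two-factor problems.** Orthogonal NMF is a weighted variant of spherical K-means [18]. Charikar and Hu [8] gave constant-factor approximations to its error, with one or both factors orthogonal. Their doubly orthogonal model corresponds to a diagonal $S$. The approximation schemes of [4, 6] take time exponential in $k$.

**Overlapping factors.** Beutel, Ahmed and Smola [5] approximate a matrix by sums of co-clusterings, with bounds in terms of its singular values. Bhaskara and Tai [7] obtain additive guarantees for dictionary learning, where only one factor is sparse. Theorem 5 keeps both factors sparse and competes with the best tri-factorization.

**Techniques.** Proposition 2 combines known ideas: sampled centers [12], data points as centers [7], and greedy submodular maximization [17]. Related bicriteria results for K-means appear in [15]. Eq.(13) is a regret bound for online gradient descent [21]. The choice of $U$ that follows it is the variational formula for the parallel sum [2]. In §9 we use standard pairwise independent hashing and the point-line incidence graph.

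## 11. SUMMARY

With a constant factor more clusters, the best polynomial-time guarantee for bi-orthogonal tri-factorization is $\gamma^2$, up to an arbitrarily small $\epsilon$, unless P = NP. Repeated one-sided clustering of a split of $X$ attains it. The same law governs K-means co-clustering and symmetric tri-factorization, while multi-peak factors approach the full value $\gamma$.

Two questions remain open. With exactly $k$ and $\ell$ clusters, our bounds place the best guarantee between $(1-1/e)^2\gamma^2$ and $\gamma^2$. We also do not know whether Theorem 5 holds with $S\ge0$.

## 12. REFERENCES

[1] A. Anagnostopoulos, A. Dasgupta, and R. Kumar. A constant-factor approximation algorithm for co-clustering. *Theory of Computing*, 8:597–622, 2012.

[2] W.N. Anderson and R.J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 26:576–594, 1969.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45:501–555, 1998.

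[4] M. Asteris, D. Papailiopoulos, and A.G. Dimakis. Orthogonal NMF through subspace exploration. In *NIPS*, 2015.

[5] A. Beutel, A. Ahmed, and A.J. Smola. ACCAMS: Additive co-clustering to approximate matrices succinctly. In *WWW*, 2015.

[6] A. Bhaskara, S. Mahabadi, M.R. Pittu, A. Vakilian, and D.P. Woodruff. Guessing efficiently for constrained subspace approximation. arXiv:2504.20883, 2025.

[7] A. Bhaskara and W.M. Tai. Approximate guarantees for dictionary learning. In *COLT*, 2019.

[8] M. Charikar and L. Hu. Approximation algorithms for orthogonal non-negative matrix factorization. In *AISTATS*, 2021.

[9] H. Cho, I.S. Dhillon, Y. Guan, and S. Sra. Minimum sum-squared residue co-clustering of gene expression data. In *SIAM Data Mining Conf.*, 2004.

[10] C. Ding, T. Li, W. Peng, and H. Park. Orthogonal nonnegative matrix tri-factorizations for clustering. In *KDD*, 2006.

[11] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45:634–652, 1998.

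[12] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *Symp. on Computational Geometry*, 1994.

[13] S. Jegelka, S. Sra, and A. Banerjee. Approximation algorithms for tensor clustering. In *ALT*, 2009.

[14] D.D. Lee and H.S. Seung. Learning the parts of objects by non-negative matrix factorization. *Nature*, 401:788–791, 1999.

[15] K. Makarychev, Y. Makarychev, M. Sviridenko, and J. Ward. A bi-criteria approximation algorithm for k-means. In *APPROX*, 2016.

[16] A. Mirzal. A convergent algorithm for bi-orthogonal nonnegative matrix tri-factorization. arXiv:1710.11478, 2017.

[17] G.L. Nemhauser, L.A. Wolsey, and M.L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

[18] F. Pompili, N. Gillis, P.-A. Absil, and F. Glineur. Two algorithms for orthogonal nonnegative matrix factorization with application to clustering. *Neurocomputing*, 141:15–25, 2014.

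[19] K. Puolamäki, S. Hanhijärvi, and G.C. Garriga. An approximation ratio for biclustering. *Information Processing Letters*, 108:45–49, 2008.

[20] R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 27:763–803, 1998.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
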